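# A Short Proof of a Corrected Bias Bound for the Nonparametric Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee for the nonparametric off-policy policy gradient of Tosatto et al. (2020) is a bound on the bias of a kernel estimate of the value function. Its derivation is long and depends on a separate paper on kernel regression. We show that the bound is false as printed: it omits the effect of smoothing the dynamics, and its constants are too small. Under the same hypotheses, we prove a corrected bound from a one-dimensional comparison of densities and a three-term identity. The argument also removes a factor that grows exponentially with the dimension. Explicit examples show that none of the three coefficients in the corrected bound can be lowered.

## 1 Introduction

Kernel methods evaluate a policy by solving a Bellman equation whose rewards and transitions are local averages of the data (Ormoneit and Sen, 2002; Kroemer and Peters, 2011). Tosatto et al. (2020) build a policy gradient on such a *nonparametric Bellman equation* (NPBE). Their main result, Theorem 3, bounds the bias of its solution at finite bandwidths, and it reappears in Tosatto et al. (2022). The proof imports a regression bound from Tosatto et al. (2021), obtained by estimating a numerator and a denominator separately through a series of Gaussian integrals. It continues with a decorrelation argument, a case distinction on the bandwidth and an unrolled recursion. We know of no other proof and of no earlier correction.

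**The inequality as printed cannot be proved, because it is false.** It fails by an arbitrarily large factor for linear-Gaussian dynamics. We prove a corrected version that keeps the original hypotheses and adds none. The proof, which includes the regression bound, consists of Proposition 1 and two short steps in Supplement A. It uses no result from the papers above. Its main idea is to compare the *normalized* kernel weights with a single truncated Gaussian, so that no denominator has to be estimated.

The tools are classical. The comparison is an instance of monotone likelihood-ratio ordering (Lehmann, 1955). Khudiakova et al. (2024) obtain related transport bounds for log-Lipschitz perturbations by Langevin coupling. The passage from model error to value error is the simulation-lemma argument (Kearns and Singh, 2002), and its Wasserstein forms in Asadi et al. (2018) and Gelada et al. (2019) are the closest to our last step. Other analyses of kernel-based reinforcement learning already rely on regularity that reflects the dynamics. Domingues et al. (2021) assume Lipschitz transitions. Wang (2026) proves convergence to a kernel-smoothed fixed point on compact spaces and bounds its distance from a Hölder continuous optimal $Q$-function. Our contributions are the exact regression constant, the resulting short proof, and the counterexamples.

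## 2 Notation and Background

The state space is $\mathbb R^{d_s}$, the action space is $\mathbb R^{d_a}$, and $x=(s,a)\in\mathbb R^d$ with $d=d_s+d_a$. We fix a transition density $p(s'|x)$, a discount $\gamma\in[0,1)$ and a policy $\pi$, stochastic or deterministic. All functions are Borel, and $\|\cdot\|$ is the supremum norm. As in the original proofs, Lipschitz constants $\operatorname{Lip}(\cdot)$ refer to the $\ell_1$ norm $|\cdot|_1$. A Euclidean Lipschitz constant is also an $\ell_1$ constant, so our upper bounds cover that reading too.

**Assumptions.** The following are the hypotheses of Tosatto et al. (2020) on the model and the data.

- The samples $(x_i,r_i,s_i')$ are i.i.d., with $x_i\sim\beta$ and $s_i'\sim p(\cdot|x_i)$.
- The density $\beta$ satisfies $\operatorname{Lip}(\log\beta)\le L_\beta$ on $\mathbb R^d$. This forces $L_\beta>0$.
- The rewards satisfy $|r_i|\le R_{\max}$ and $\mathbb E[r_i|x_i]=r(x_i)$, with $\operatorname{Lip}(r)\le L_R$.
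- The kernels are Gaussian, with positive bandwidths $h_1,\dots,h_d$ for the state-action pair and $h_{\phi,1},\dots,h_{\phi,d_s}$ for the next state.

**Averaging Operators.** Put $K(u)=\exp(-\sum_k u_k^2/2h_k^2)$. Let $Z_x$ have density proportional to $K(z-x)\beta(z)$, and let $\xi\sim\mathcal N(0,\operatorname{diag}(h_{\phi,k}^2))$. Define

$$
\begin{aligned}
\Pi g(s)&=\int g(s,a)\,\pi(\mathrm da|s), & Pf(x)&=\int f(s')\,p(s'|x)\,\mathrm ds',\\
Wg(x)&=\mathbb E\,g(Z_x), & Gf(s)&=\mathbb E\,f(s+\xi).
\end{aligned}
$$

Each operator is an average, so it preserves order and does not increase $\|\cdot\|$. The value $V^*$ of the policy is the bounded fixed point of the $\gamma$-contraction

$$Tf=\Pi(r+\gamma Pf).$$

**The Published Bound.** Let $V_D$ be the solution of the NPBE for infinitely many samples, made precise in Section 3, and let $\overline V=\mathbb E[V_D]$. Theorem 3 of Tosatto et al. (2020) asserts that $\operatorname{Lip}(V_D)\le L_V$ implies

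$$
\|\overline V-V^*\|\le\frac1{1-\gamma}\Big(\mathrm A_{\rm Bias}+\gamma L_V\sum_{k=1}^{d_s}\frac{h_{\phi,k}}{\sqrt{2\pi}}\Big). \tag{1}
$$

Here, with $\kappa_k=\operatorname{erf}(L_\beta h_k/\sqrt2)$ and $\chi_k=e^{L_\beta^2h_k^2/2}(1+\kappa_k)$,

$$
\mathrm A_{\rm Bias}=\frac{L_R\sum_{k}h_k\big(\prod_{i\ne k}\chi_i\big)\big(\frac1{\sqrt{2\pi}}+\frac{L_\beta h_k}{2}\chi_k\big)}{\prod_i e^{L_\beta^2h_i^2/2}(1-\kappa_i)}.
$$

## 3 The Nonparametric Bellman Equation

We first identify the function whose bias is to be bounded.

**Definition 1.** Let $w_i(x)=K(x_i-x)/\sum_{j=1}^nK(x_j-x)$ and $\varepsilon_i=\Pi w_i$. The NPBE on $n$ samples is $V=T_nV$, and its infinite-sample form is $V=T_\infty V$, where

$$
T_nf=\sum_{i=1}^n\big(r_i+\gamma Gf(s_i')\big)\,\varepsilon_i,\qquad T_\infty f=\Pi W(r+\gamma PGf).
$$

Both maps are order-preserving $\gamma$-contractions on bounded functions. We write $V_D$ for the bounded fixed point of $T_\infty$.

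**Theorem 1.** *The NPBE on $n$ samples has exactly one solution,*

$$V_n=\boldsymbol\varepsilon^\top(I-\gamma\hat{\mathbf P})^{-1}\mathbf r,\qquad \hat{\mathbf P}_{ij}=G\varepsilon_j(s_i'),$$

*where $\boldsymbol\varepsilon=(\varepsilon_i)$ and $\mathbf r=(r_i)$. Almost surely, $V_n(s)\to V_D(s)$ for every $s$. Moreover, $\mathbb E\,V_n(s)\to V_D(s)$.*

The closed form is Theorem 1 of Tosatto et al. (2020), who pass to the limit formally. The convergence statement justifies that passage. It shows that $\overline V=V_D$ in whichever order the limit and the expectation are taken. All proofs are in the supplementary material.

## 4 Error Analysis of Nonparametric Estimates

By the law of large numbers, the Nadaraya–Watson estimate of a Lipschitz function $g$ from observations with zero-mean noise converges at $x$ to $Wg(x)$. Its bias is therefore controlled by the mean distance from $Z_x$ to $x$. Set

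$$
m_k=\sqrt{\frac2\pi}\,\frac{h_k}{\chi_k}+L_\beta h_k^2,\qquad M=\sum_{k=1}^d m_k,\qquad \sigma=\mathbb E|\xi|_1=\sqrt{\frac2\pi}\sum_{k=1}^{d_s}h_{\phi,k}.
$$

**Theorem 2.** *Every Lipschitz function $g$ satisfies $\|Wg-g\|\le M\operatorname{Lip}(g)$.*

The NPBE applies $W$ to the transitions as well as to the rewards, since it predicts the successor of $x$ from the successors of nearby samples. The next quantity measures the resulting error in the dual form of the Wasserstein distance.

**Definition 2.** The *transition bias* is

$$\tau=\sup\big\{\|\Pi(W-I)Pf\| : f\text{ bounded},\ \operatorname{Lip}(f)\le1\big\}\in[0,\infty].$$

It depends only on $p$, $\pi$, $\beta$ and $h_1,\dots,h_d$. We use the convention $0\cdot\infty=0$.

**Theorem 3.** *Under the assumptions of Section 2, suppose that $\operatorname{Lip}(V_D)\le L_V$ or that $\operatorname{Lip}(V^*)\le L_V$. Then*

$$
\|\overline V-V^*\|\le\frac{L_RM+\gamma L_V\sigma+\gamma L_V\tau}{1-\gamma}. \tag{2}
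$$

*If the transitions are $L_P$-Lipschitz, meaning that $\operatorname{Lip}(Pf)\le L_P\operatorname{Lip}(f)$ for all bounded Lipschitz $f$, then $\tau\le L_PM$.*

To compare (2) with (1), factor $\prod_i\chi_i$ out of the numerator of $\mathrm A_{\rm Bias}$. This gives

$$
\mathrm A_{\rm Bias}=\frac\rho2\,L_RM,\qquad \rho=\prod_{k=1}^d\frac{1+\kappa_k}{1-\kappa_k}>1. \tag{3}
$$

| | Reward | Next-state kernel | Transition bias |
|---|---|---|---|
| Published bound (1) | $\frac\rho2L_RM$ | $\frac12\gamma L_V\sigma$ | absent |
| Theorem 3 | $L_RM$ | $\gamma L_V\sigma$ | $\gamma L_V\tau$ |

*Table 1: The terms of the two bounds before division by $1-\gamma$.*

When $\tau=0$, Theorem 3 gives (1) with its right side doubled. It gives (1) exactly as printed whenever $\gamma L_V(\sigma+2\tau)\le(\rho-2)L_RM$. For a fixed common bandwidth and fixed $L_\beta$, the factor $\rho$ is exponential in $d$, whereas $M$ is linear in $d$.

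Theorem 3 also yields consistency. If $V^*$ and the transitions are Lipschitz, then $L_V$ and $L_P$ can be chosen independently of the bandwidths. Since $\chi_k\ge1$, the bias then tends to zero with the bandwidths.

## 5 Analytical Evaluation

We use explicit examples to answer three questions.

1. Can the transition bias be omitted?
2. Does (1) hold when the transition bias is zero?
3. Can any coefficient in (2) be lowered?

The answer to each is no.

### 5.1 Linear-Gaussian Dynamics

Take $d_s=d_a=1$, and fix any $\gamma\in(0,1)$, $L_\beta>0$ and positive bandwidths $h_1,h_2,h_\phi$. For a gain $c\ge0$ and a parameter $\eta>0$, let

$$
\beta(s,a)\propto e^{-L_\beta(|s|+|a|)/2},\qquad r(s,a)=\min(|s|,1/\eta),\qquad p(\cdot|s,a)=\mathcal N(ca,\eta^2).
$$

The rewards are noiseless. The policy may be either the deterministic policy $a=0$ or the stochastic policy $a\sim\mathcal N(0,\eta^2)$. Let $B$ be independent of $\xi$, with density proportional to $\exp(-b^2/2h_2^2-L_\beta|b|/2)$.

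**Theorem 4.** *This problem satisfies the assumptions of Section 2 with $L_R=1$. Its transitions are $c$-Lipschitz, $\operatorname{Lip}(V_D)\le L_V:=1+L_\beta m_1$, and*

$$
\liminf_{\eta\to0}\big(\overline V(0)-V^*(0)\big)\ge\frac\gamma{1-\gamma}\big(\mathbb E|cB+\xi|-m_1\big). \tag{4}
$$

These Lipschitz constants are valid in every $\ell_p$ norm. In the limits below, $\eta$ is sent to zero first.

**The Missing Term.** By Jensen's inequality, $\mathbb E|cB+\xi|\ge c\,\mathbb E|B|$, so (4) is unbounded in $c$. The right side of (1) depends on neither $c$ nor $\eta$. Hence (1) is false, and so is every finite bound that depends only on $\gamma$, $L_R$, $L_V$, $L_\beta$ and the bandwidths.

The term is lost in the paragraph "For Finite Bandwidth" of the original proof. There the successor of a sample at $(\mathbf z,\mathbf b)$ is integrated against $p(\cdot|\mathbf s,\mathbf a)$, although its law is $p(\cdot|\mathbf z,\mathbf b)$.

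**The Factor of Two.** Take $c=0$, so that $\tau=0$, and let $h_1,h_2\to0$. The right sides of (2) and (4) both tend to $\gamma\sigma/(1-\gamma)$, while that of (1) tends to half this value. Thus (1) fails even without transition bias, and the second coefficient in (2) is optimal. The original proof evaluates $\mathbb E|\xi_k|$ as $h_{\phi,k}/\sqrt{2\pi}$, which is half its value.

**The Transition Coefficient.** Take $h_1=h_\phi=h_2^2$ and $c=1/M$, so that $\tau\le L_PM=1$. As $h_2\to0$, both $\mathbb E|B|/h_2$ and $M/h_2$ tend to $\sqrt{2/\pi}$. The right side of (4) therefore tends to $\gamma/(1-\gamma)$. Meanwhile $M\to0$, $\sigma\to0$ and $L_V\to1$, so the third coefficient in (2) is optimal.

### 5.2 Worst-Case Sampling Density

In any dimension and for $t>0$, let

$$g_t(z)=\min(|z|_1,t),\qquad b_t(z)=\exp\big(L_\beta\min(|z|_1,\,2t-|z|_1)\big).$$

The function $b_t$ is integrable and $\operatorname{Lip}(\log b_t)\le L_\beta$, so we may take $\beta\propto b_t$. Monotone convergence in the numerator and the denominator gives, as $t\to\infty$,

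$$
Wg_t(0)-g_t(0)\longrightarrow\frac{\int|z|_1K(z)e^{L_\beta|z|_1}\,\mathrm dz}{\int K(z)e^{L_\beta|z|_1}\,\mathrm dz}=M.
$$

The last equality holds because the weight is a product over coordinates, under which $|z_k|$ has mean $m_k$ by (6) below.

Thus $M$ is the best constant in Theorem 2 for every $L_\beta$ and all bandwidths. By (3), the regression bound printed as Theorem 2 of Tosatto et al. (2020) is valid for $\ell_1$ constants exactly when $\rho\ge2$.

Finally, take $\gamma=0$, $r=g_t$ and the policy $a=0$. Then $V_D=Wg_t(\cdot,0)$ is Lipschitz, because $\partial_kWg_t(x)=\operatorname{Cov}(g_t(Z_x),Z_{x,k})/h_k^2$ is bounded by Proposition 1 below. The bias at $s=0$ tends to $M$, so the first coefficient in (2) is optimal as well.

## 6 Conclusion and Future Work

The bias of the NPBE has three sources: averaging the rewards, averaging the transitions, and blurring the next state. The published bound omits the second and cannot hold as stated. The corrected bound follows from one density comparison and one contraction estimate, and each of its coefficients is optimal. These findings concern the value guarantee only and leave the closed-form solution of the NPBE, and the gradient computed from it, intact. Finite-sample rates and a corresponding bound for the gradient are not addressed here.

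# Supplementary Material

## A The Bias Bound

This section proves Theorems 2 and 3. The second-moment estimate below is needed only for the examples.

**Proposition 1.** *For all $x$ and $k$, the variable $U=|Z_{x,k}-x_k|$ satisfies $\mathbb EU\le m_k$ and $\mathbb EU^2\le h_k^2(1+L_\beta m_k)$.*

*Proof.* Let $\Theta$ have the truncated Gaussian density

$$q(t)=\frac{\sqrt{2/\pi}}{h_k\chi_k}\,\exp\Big(L_\beta t-\frac{t^2}{2h_k^2}\Big),\qquad t\ge0,$$

whose normalization follows by completing the square.

Let $e_k$ be the $k$-th unit vector. Since $\log\beta$ is $L_\beta$-Lipschitz, both functions $t\mapsto e^{-L_\beta t}\beta(y\pm te_k)$ are nonincreasing for every $y$. The density of $U$ is $q\ell$, where

$$
\ell(t)\propto\int_{\{u:\,u_k=0\}}K(u)\,e^{-L_\beta t}\big(\beta(x+u+te_k)+\beta(x+u-te_k)\big)\,\mathrm du.
$$

Hence $\ell$ is nonincreasing and $\mathbb E\,\ell(\Theta)=1$. For an independent copy $\Theta'$ and $j\in\{1,2\}$, we have $(\Theta^j-\Theta'^j)(\ell(\Theta)-\ell(\Theta'))\le0$. Taking expectations gives Chebyshev's association inequality,

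$$\mathbb EU^j=\mathbb E[\Theta^j\ell(\Theta)]\le\mathbb E\,\Theta^j. \tag{5}$$

Integrating the identity $tq=h_k^2(L_\beta q-q')$ against $1$ and against $t$ gives

$$\mathbb E\,\Theta=h_k^2\big(L_\beta+q(0)\big)=m_k,\qquad \mathbb E\,\Theta^2=h_k^2(L_\beta m_k+1). \tag{6}$$

Together, (5) and (6) prove the claim. ∎

**Proof of Theorem 2.** By Proposition 1,

$$|Wg(x)-g(x)|\le\operatorname{Lip}(g)\,\mathbb E|Z_x-x|_1\le\operatorname{Lip}(g)\,M.\qquad∎$$

**Proof of Theorem 3.** Let $f$ be bounded and $L_V$-Lipschitz. Then $Gf$, being an average of translates of $f$, is also bounded and $L_V$-Lipschitz, and $\|Gf-f\|\le L_V\sigma$. In the identity

$$
T_\infty f-Tf=\Pi(W-I)r+\gamma\,\Pi P(G-I)f+\gamma\,\Pi(W-I)P\,Gf,
$$

the three terms therefore have norms at most $L_RM$, $\gamma L_V\sigma$ and $\gamma L_V\tau$. The first bound is Theorem 2 and the third is Definition 2.

Since $V_D=T_\infty V_D$, $V^*=TV^*$, and both maps are $\gamma$-contractions, either choice $f\in\{V_D,V^*\}$ gives

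$$\|V_D-V^*\|\le\|T_\infty f-Tf\|+\gamma\|V_D-V^*\|.$$

Choosing the $L_V$-Lipschitz one and rearranging proves (2), because $\overline V=V_D$. The estimate $\tau\le L_PM$ is Theorem 2 applied to $g=Pf$. ∎

## B The Infinite-Sample Limit

**Proof of Theorem 1.** For $\mathbf q\in\mathbb R^n$ we have $T_n(\boldsymbol\varepsilon^\top\mathbf q)=\boldsymbol\varepsilon^\top(\mathbf r+\gamma\hat{\mathbf P}\mathbf q)$. The matrix $\hat{\mathbf P}$ is stochastic, so $I-\gamma\hat{\mathbf P}$ is invertible and the stated $V_n$ is a solution. Every solution is bounded, since its values are convex combinations of $n$ fixed numbers. Contraction gives uniqueness and $\|V_n\|\le R_{\max}/(1-\gamma)$.

For the limit we use the theorem of Varadarajan (1958): almost surely, the empirical measures of an i.i.d. sequence in a separable metric space converge weakly to the common law. Fix an outcome for which this holds for the samples $(x_i,r_i,s_i')$. For every bounded $f$, the Gaussian convolution $Gf$ is bounded and continuous. The rewards are bounded too, so weak convergence applies to the numerator and the denominator in

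$$
\frac{n^{-1}\sum_iK(x_i-x)\big(r_i+\gamma Gf(s_i')\big)}{n^{-1}\sum_iK(x_i-x)}\longrightarrow W(r+\gamma PGf)(x),
$$

for every $x$. The ratios are bounded by $R_{\max}+\gamma\|f\|$. Dominated convergence now gives $T_nf\to T_\infty f$ pointwise, for all bounded $f$ on this one outcome.

We finish with upper and lower limits, as in the treatment of monotone schemes by Barles and Souganidis (1991). Let $F_j=\sup_{n\ge j}V_n$, which decreases to $F=\limsup_nV_n$. For $n\ge j$,

$$V_n=T_nV_n\le T_nF_j.$$

Letting $n\to\infty$ gives $F\le T_\infty F_j$. Letting $j\to\infty$ then gives $F\le T_\infty F$ by dominated convergence. Iterating, $F\le T_\infty^kF\to V_D$. The same argument with infima gives $\liminf_nV_n\ge V_D$. The expectations converge because the $V_n$ are uniformly bounded. ∎

## C Analytical Evaluation Detail

**Proof of Theorem 4.** The assumptions on $r$ and $\beta$ are immediate. With $N$ standard normal, $Pf(s,a)=\mathbb Ef(ca+\eta N)$, so the transitions are $c$-Lipschitz.

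*The value functions.* Both $K$ and $\beta$ are products. Hence $Z_{(s,a)}=(S_s,B_a)$, where the law of $S_s$ depends only on $s$, the law of $B_a$ depends only on $a$, and $B_0$ has the law of $B$. Write $r(s)$ for the reward and put $v(s)=\mathbb E\,r(S_s)$. Draw $A$ from the policy and then $B_A$, with $N$ and $\xi$ independent of these and of each other. Set

$$Y=cA+\eta N,\qquad \hat Y=cB_A+\eta N+\xi.$$

Neither law depends on the current state. Thus $Tf=r+\gamma\,\mathbb Ef(Y)$ and $T_\infty f=v+\gamma\,\mathbb Ef(\hat Y)$, and the fixed points are

$$
V^*=r+\frac\gamma{1-\gamma}\,\mathbb E\,r(Y),\qquad V_D=v+\frac\gamma{1-\gamma}\,\mathbb E\,v(\hat Y).
$$

*The Lipschitz constant.* Differentiating the ratio of integrals that defines $v$ gives $v'(s)=\operatorname{Cov}(r(S_s),S_s)/h_1^2$. Since $r$ is $1$-Lipschitz, $\operatorname{Var}r(S_s)\le\operatorname{Var}S_s$. By Cauchy–Schwarz and Proposition 1,

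$$|v'(s)|\le\frac{\operatorname{Var}S_s}{h_1^2}\le\frac{\mathbb E(S_s-s)^2}{h_1^2}\le1+L_\beta m_1.$$

The function $V_D-v$ is constant, so $\operatorname{Lip}(V_D)\le1+L_\beta m_1$.

*The lower bound.* We have $v(0)\ge0=r(0)$ and $\mathbb E\,r(Y)\le(c+1)\eta$. Proposition 1 also gives $v\ge r-m_1$. Therefore

$$
V_D(0)-V^*(0)\ge\frac\gamma{1-\gamma}\Big(\mathbb E\min(|\hat Y|,1/\eta)-m_1-(c+1)\eta\Big).
$$

The law of $B_a$ is weakly continuous in $a$ by dominated convergence, so $\hat Y$ converges in law to $cB+\xi$ as $\eta\to0$. For every $t>0$ it follows that

$$\liminf_{\eta\to0}\mathbb E\min(|\hat Y|,1/\eta)\ge\mathbb E\min(|cB+\xi|,t).$$

Letting $t\to\infty$ proves (4). ∎
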